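# Recovering the Invariant Model via Conditional Spurious Variation: Two Thresholds and a Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Spurious Variation (CSV) is a regularizer against correlation shift, and its known guarantees suggest that smaller is better. We ask which model it learns, and how fast, as a function of its weight $\lambda$. For a purely spurious attribute and the cross-entropy loss, the answer is governed by two thresholds $\lambda_1<\lambda_2<1$ that depend only on the group proportions. Below $\lambda_1$, the shortcut survives. Between the thresholds, the invariant model is recovered at the usual rate of the model class, parametric or not. Above $\lambda_2$, in flexible classes, the regularizer itself creates a reliance on the spurious attribute of order $n^{-1/4}$ with positive probability. For $\lambda\ge1$ this happens with probability tending to one, and we derive the limit law. The excess out-of-distribution classification error can then be of order $n^{-1/4}$, where a smaller weight gives $n^{-1/2}$. No algorithm that drives the empirical CSV to zero can estimate the invariant model faster than $n^{-1/4}$. Leaving one class out of the regularizer restores the fast rate for all $\lambda\ge 1$.

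## 1 Introduction

A classifier that exploits a correlation between the class label and a spurious attribute can fail on out-of-distribution (OOD) data in which that correlation has changed. Yi et al. (2023) measure this exposure by the Conditional Spurious Variation: the largest loss gap between two attribute values within a class, averaged over classes. They bound the OOD risk by the training risk plus the empirical CSV, up to sampling error. Their method, RCSV, minimizes the training risk plus $\lambda$ times the empirical CSV.

These bounds concern risk values. They do not say whether the trained model approaches the best model that ignores the attribute, or how $\lambda$ should be chosen. Since that model has zero CSV, one might expect every large $\lambda$ to be equally good.

This expectation is wrong. Let $r_n$ be the usual estimation rate of the model class, for example $n^{-1/2}$ when a last layer is trained. For classes that can adjust their offset and temperature to the attribute, we prove the following.

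| Weight | Behavior of RCSV |
|---|---|
| $\lambda<\lambda_1$ | CSV stays bounded away from zero |
| $\lambda_1<\lambda<\lambda_2$ | distance $O_P(r_n)$ from the invariant model |
| $\lambda>\lambda_2$ | reliance on the attribute of order $n^{-1/4}$, with positive probability |
| $\lambda\ge1$ | the same with probability tending to one, and an explicit limit law |

Both thresholds are computed by linear programming, and the window between them is never empty. The weight $\lambda=1$, at which RCSV minimizes the OOD bound of Yi et al., always lies above the window.

The cause is a surplus of constraints. With $K_y$ classes and $K_z$ attribute values, zero CSV amounts to $K_y(K_z-1)$ equations. At the invariant model, only $(K_y-1)(K_z-1)$ of them are independent to first order. The other $K_z-1$ compare risks that this model already minimizes. Sampling noise violates them by $n^{-1/2}$, and repairing them takes a step of length $n^{-1/4}$. A strong regularizer takes this step, by damaging the model on the attribute values that happened to look easy in the sample.

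The count also suggests a remedy. Omitting one class from CSV removes exactly $K_z-1$ equations. We show that the resulting method has the fast rate for every $\lambda\in[1,\infty]$, with no loss in the order of its population CSV.

## 2 Related Works and Preliminaries

### 2.1 Related Works

**Invariance under Correlation Shift.** Our data model is that of Makar et al. (2022). They show that the Bayes predictor of the decorrelated distribution is an optimal risk-invariant predictor, and they estimate it by reweighting combined with a kernel penalty. Related population results are due to Veitch et al. (2021) and Puli et al. (2022). The finite-sample guarantees of Makar et al. and Yi et al. are risk bounds of order $n^{-1/2}$. Combined with curvature of the loss, bounds of this kind locate the model only to within $n^{-1/4}$. We determine when this is the true error of RCSV and when it can be improved.

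**Risk Equalization.** GroupDRO (Sagawa et al., 2020) maximizes over nonnegative group weights. Negative weights were used by Krueger et al. (2021), and Wang et al. (2024) prove identification and convergence guarantees for them in linear causal models. For a conditional variant of GroupDRO, Guo et al. (2025) prove a preliminary fourth-root upper bound, sharpen it, and exhibit nonstandard asymptotics. Critical weights above which other invariance penalties identify a causal parameter appear in Fan et al. (2024) and Gu et al. (2025), and Wang et al. (2026) study regularization paths. We know of no earlier result that identifies a second threshold above which an invariance penalty loses its rate. That equalizing losses can hurt the better group is known as leveling down (Zietlow et al., 2022). Here it occurs although the groups are equally difficult.

**Degenerate Constraints.** Our arguments draw on exact penalization (Han and Mangasarian, 1979) and on the perturbation theory of programs with non-unique multipliers, whose solutions can move by the square root of a perturbation (Bonnans and Shapiro, 2000; see also Shapiro, 1989). Fourth-root rates also arise from moment conditions with a singular Jacobian (Sargan, 1983; Dovonon and Renault, 2013). In those problems the parameter is not identified to first order. In ours it is, and the slow rate comes from the regularizer alone.

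### 2.2 Problem Setup

The label is $Y\in[K_y]$ and the attribute is $Z\in[K_z]$, with $K_y,K_z\ge2$. Under the training distribution $P$, let $p_k=P(Y=k)>0$, $\pi_{kz}=P(Z=z\mid Y=k)$, and $c=\min_{k,z}\pi_{kz}>0$. The test distributions form the family
$$\mathcal P=\{Q: Q_Y=P_Y,\ Q_{X\mid Y,Z}=P_{X\mid Y,Z}\}.$$
We write $|\cdot|$ for the Euclidean norm, $\mathbf e_j$ for basis vectors, and $\operatorname{osc}(v)=\max_zv_z-\min_zv_z$.

A model $f$ maps inputs to logits in $\mathbb R_0^{K_y}$, the space of vectors with coordinate sum zero. The loss is $\ell(v,k)=-\log\operatorname{softmax}(v)_k$. The table $\mathcal L(f)$ has entries $\mathcal L_{kz}(f)=\mathbb E[\ell(f(X),k)\mid Y=k,Z=z]$ and rows $\mathcal L_k(f)$. The regularizer and the objective are
$$\mathrm{CSV}(f)=\sum_kp_k\operatorname{osc}(\mathcal L_k(f)),\qquad J_\lambda(f)=\sum_kp_k\langle\pi_k,\mathcal L_k(f)\rangle+\lambda\,\mathrm{CSV}(f).$$
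Let $\mathbb E_z$ be expectation under the member of $\mathcal P$ in which $Z=z$ always. The risk under it is $R_z(f)=\sum_kp_k\mathcal L_{kz}(f)$, and $R(f)=(R_z(f))_z$. Put $\|g\|_z^2=\mathbb E_z|g(X)|^2$ and $\|g\|=\max_z\|g\|_z$.

We observe $n$ independent triples $(X,Y,Z)$ from $P$. A hat means that $p$, $\pi$ and $\mathcal L$ are replaced by their empirical versions. Limits are taken as $n\to\infty$ with $P$ and the model class $\mathcal F$ fixed. The following three assumptions hold throughout.

**Assumption 1** (Purely spurious attribute). There is a function $C$ of $X$, unknown to the learner, with $C\perp Z\mid Y$ and $X\perp Y\mid(C,Z)$. The vector $\eta=(P(Y=k\mid C))_k$ is not almost surely constant.

The *invariant model* $f^*$ is defined by $\operatorname{softmax}(f^*)=\eta$. Its group losses $\mathcal L_{kz}(f^*)=\mathcal L_k^*$ do not depend on $z$. It minimizes every $R_z$, with common value $R^*$, and hence also minimizes the worst risk over $\mathcal P$. We define the excess risks and the *reliance* of a model by
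$$\mathcal E_z(f)=R_z(f)-R^*,\qquad \mathrm{Rel}(f)=\inf_u\|f-u(C)\|\le\|f-f^*\|.$$
The reliance is the distance to the models that use the core feature $C$ only.

**Assumption 2** (Model class). The class $\mathcal F$ is uniformly bounded and contains $f^*$. There are a constant $A$ and a sequence with $n^{-1/2}\le r_n=o(n^{-1/4})$ such that, for all $k,z$ and $\delta\ge r_n$,
$$\mathbb E\sup_{f\in\mathcal F:\ \|f-f^*\|_z\le\delta}|(\mathbb P_n-P)m_{f,k,z}|\le Ar_n\delta .$$
Here $\mathbb P_n$ is the empirical measure and $m_{f,k,z}=1_{\{Y=k,Z=z\}}(\ell(f(X),k)-\ell(f^*(X),k))$.

This is the standard condition under which risk minimization on decorrelated or reweighted data has rate $r_n$. Appendix A verifies it in three cases:

- $r_n=n^{-1/2}$ for a *linear class*, meaning a bounded neighborhood of $f^*$ in a finite-dimensional space of bounded models;
- $r_n=\sqrt{\log n/n}$ for models that are uniformly Lipschitz in a bounded finite-dimensional parameter, such as a fixed neural architecture;
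- $r_n=n^{-1/(2+2\alpha)}$ for classes with sup-norm entropy $O(\epsilon^{-2\alpha})$, where $0<\alpha<1$.

**Assumption 3** (The class can take shortcuts). There is a bounded map $\psi:\mathcal X\to\mathbb R^{K_z}$ with $\mathbb E_z[\psi(X)\mid C]=\mathbf e_z$ for all $z$. Moreover, $f^*+B\psi\in\mathcal F$ for every sufficiently small matrix $B$ with columns $b_z\in\mathbb R_0^{K_y}$.

Such a $\psi$ exists, for instance, when $X=(C,S)$, $S\perp(C,Y)\mid Z$, and the laws of $S$ given $Z=z$ are linearly independent.

We call $\mathcal F$ *flexible* if $Z$ is a function of $X$ and $(1+t_Z)f^*+b_Z\in\mathcal F$ for all sufficiently small $t_z\in\mathbb R$ and $b_z\in\mathbb R_0^{K_y}$. In that case we take $\psi=\mathbf e_Z$. Flexibility is assumed only where stated.

A *near-minimizer* of an empirical objective is a random element of $\mathcal F$ whose value is within $O_P(r_n^2)$ of the infimum. We write $\hat f_\lambda$ for any near-minimizer of $\hat J_\lambda$.

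## 3 Recovering the Invariant Model

We first show that the empirical CSV should not be made too small. We then find the weight needed to remove the shortcut.

### 3.1 Zero Empirical CSV Misleads Models

The risks $R_z(f^*)$ are equal, but their empirical versions fluctuate. The limit of these fluctuations is a vector $\zeta\in\mathbb R^{K_z}$ with independent coordinates
$$\zeta_z\sim\mathcal N\Big(0,\ \sum_k\frac{p_k}{\pi_{kz}}\operatorname{Var}\big(\ell(f^*(X),k)\mid Y=k\big)\Big).$$
The variances are positive, and they grow as minority groups become rare.

**Proposition 1.** *Let $\tilde f\in\mathcal F$ be the output of any algorithm with $\widehat{\mathrm{CSV}}(\tilde f)=o_P(n^{-1/2})$. Then, for every $t>0$,*
$$\liminf_n\ \Pr\big(\sqrt n\max_z\mathcal E_z(\tilde f)>t\big)\ge\Pr(\operatorname{osc}(\zeta)>t).$$
*In particular, $n^{1/4}\|\tilde f-f^*\|$ is bounded away from zero in probability.*

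The target satisfies the constraint $\mathrm{CSV}=0$ exactly. Yet imposing this constraint on the sample rules out the rate $r_n$, whatever the algorithm. The proofs for this section are in Appendix B.

### 3.2 A Finite Weight Enables Exact Recovery

Let $\mathcal A=\{q\in\mathbb R^{K_z}:\sum_zq_z=1\}$, where negative coordinates are allowed.

**Definition 1** (Thresholds). For $q\in\mathcal A$, put $D(q)=\max_k\frac12\|q-\pi_k\|_1$. Let $\mathcal Q_\lambda=\{q\in\mathcal A:D(q)\le\lambda\}$ and
$$\lambda_1=\min_{q\in\mathcal A}D(q),\qquad\lambda_2=\min\{D(q):q\in\mathcal A,\ \min_zq_z\le0\}.$$

The regularizer lets an adversary move mass $\lambda$ among the attribute values of each class. The polytope $\mathcal Q_\lambda$ consists of the weightings that all classes can reach, which are those that remove the correlation. It becomes nonempty at $\lambda_1$ and touches the boundary of the probability simplex at $\lambda_2$.

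**Proposition 2.** *We have $\lambda_1+c/(K_z-1)\le\lambda_2\le1-c$. If $K_z=2$, with $a=\min_k\pi_{k1}$ and $b=\max_k\pi_{k1}$, then*
$$\lambda_1=(b-a)/2,\qquad\lambda_2=\min\{b,1-a\}.$$

**Theorem 1.** *The model $f^*$ minimizes $J_\lambda$ over $\mathcal F$ if and only if $\lambda\ge\lambda_1$, and it is then the unique minimizer. If $\lambda<\lambda_1$, then $\mathrm{CSV}(\hat f_\lambda)$ exceeds a positive constant with probability tending to one.*

Zero CSV does not imply conditional independence, as Yi et al. point out. Theorem 1 shows that the population minimizer is nevertheless conditionally independent of the attribute once $\lambda\ge\lambda_1$.

## 4 Estimation Error of RCSV

All weights above $\lambda_1$ have the same population solution. This section shows that they have different rates. The proofs are in Appendix C.

### 4.1 Guaranteed Fast Rate between the Thresholds

**Theorem 2.** *If $\lambda_1<\lambda<\lambda_2$, then $\|\hat f_\lambda-f^*\|=O_P(r_n)$.*

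Neither the class nor the objective has to be convex. The proof shows that RCSV behaves like risk minimization reweighted by a point of $\hat{\mathcal Q}_\lambda$, which the noise selects. Below $\lambda_2$, every point it could select has positive weights.

### 4.2 The Fourth-Root Rate above the Second Threshold

A negative weight rewards the model for getting worse on an attribute value. To collect the reward, the model needs a direction that CSV does not see to first order. Let $\Sigma=\operatorname{diag}(\eta)-\eta\eta^\top$, and define the curvatures $H_z(h)=\frac12\mathbb E_z[h^\top\Sigma h]$.

**Definition 2.** A bounded $h:\mathcal X\to\mathbb R_0^{K_y}$ is *neutral* if $\mathbb E_z[\Sigma h]$ does not depend on $z$, and $f^*+th+B\psi\in\mathcal F$ for all sufficiently small $t$ and $B$. A point $q\in\mathcal A$ is *unstable* if $\langle q,H(h)\rangle<0$ for some neutral $h$.

**Theorem 3.** *Let $\lambda>\lambda_1$. Then $\|\hat f_\lambda-f^*\|=O_P(n^{-1/4})$ and $\mathrm{CSV}(\hat f_\lambda)=O_P(n^{-1/2})$. Let $\beta(\lambda)$ be the probability that the vertex of $\mathcal Q_\lambda$ maximizing $\langle q,\zeta\rangle$ is unstable. Then*
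$$\lim_{\epsilon\downarrow0}\ \liminf_n\ \Pr\big(\mathrm{Rel}(\hat f_\lambda)\ge\epsilon n^{-1/4}\big)\ge\beta(\lambda).$$
*We have $\beta(\lambda)>0$ whenever $\mathcal Q_\lambda$ contains an unstable point. For a flexible class, this holds for every $\lambda>\lambda_2$.*

Thus the threshold in Theorem 2 is sharp. The lower bound is on the reliance, so the error includes the very dependence that the regularizer was meant to remove. The population CSV is $O_P(n^{-1/2})$ on both sides of $\lambda_2$, so the OOD bound of Yi et al. gives no warning.

For larger weights we obtain the exact law.

**Theorem 4.** *Let $\mathcal F$ be flexible and $\lambda>1-c$. Then*
$$\big(\sqrt n\,\mathcal E_z(\hat f_\lambda)\big)_z\ \Rightarrow\ \big(\max_{z'}\zeta_{z'}-\zeta_z\big)_z .$$
*Moreover, $n^{1/4}\mathrm{Rel}(\hat f_\lambda)$ is bounded away from zero and infinity in probability, and $\widehat{\mathrm{CSV}}(\hat f_\lambda)=o_P(n^{-1/2})$.*

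Every attribute value is degraded until it matches the unluckiest one. The limit depends on neither $\lambda$ nor $\mathcal F$, and it attains the bound of Proposition 1.

**Remark 1.** The algorithm of Yi et al. smooths the maximum at a temperature $\rho$, which changes the objective by at most $2\lambda\rho\log K_z$. Theorem 2 therefore covers the smoothed objective when $\rho=O(r_n^2)$. The proofs of Theorems 3 and 4 need only optimization error $o_P(n^{-1/2})$, so they cover $\rho=o(n^{-1/2})$.

### 4.3 Linear Models and OOD Accuracy

For a linear class, flexible or not, the second threshold can be located exactly. Define
$$\lambda_2(\mathcal F)=\inf\{D(q):q\in\mathcal A,\ \langle q,H(h)\rangle\le0\text{ for some neutral }h\ne0\}.$$

**Theorem 5.** *Let $\mathcal F$ be a linear class, with $r_n=n^{-1/2}$. If $\lambda_1<\lambda<\lambda_2(\mathcal F)$, then $\|\hat f_\lambda-f^*\|=O_P(n^{-1/2})$. If $\lambda>\lambda_2(\mathcal F)$, then $\beta(\lambda)>0$. Furthermore, $\lambda_2(\mathcal F)\ge\lambda_2$, with equality for flexible classes, and $\lambda_2(\mathcal F)$ is finite if and only if $H_z(h)$ depends on $z$ for some neutral $h$.*

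The slow phase therefore does not require the attribute to be readable from the input. It is enough to have one noise feature whose mean given $(C,Z)$ is zero and whose variance given $(C,Z)$ is a nonconstant function of $Z$.

The slowdown can also appear in accuracy. Let $\mathrm{Err}(f)$ be the largest misclassification probability of $f$ over $\mathcal P$, which $f^*$ minimizes.

**Proposition 3.** *Let $K_y=K_z=2$ and $X=(C,Z)$, where $C$ is real and bounded, with a density $\varphi$ that is continuous at $0$. Suppose $\eta_1=1/(1+e^{-C})$, and let $\mathcal F$ consist of the models with log-odds $a_ZC+b_Z$, where $|a_z|,|b_z|\le2$. Put*
$$w=\eta_1\eta_2,\qquad m=\mathbb E[wC]/\mathbb E[w],\qquad V=\tfrac12\mathbb E[w(C-m)^2].$$
*If $\lambda_1<\lambda<\lambda_2$, then $\mathrm{Err}(\hat f_\lambda)-\mathrm{Err}(f^*)=O_P(n^{-1/2})$. If $\lambda>1-c$, then*
$$n^{1/4}\big(\mathrm{Err}(\hat f_\lambda)-\mathrm{Err}(f^*)\big)\ \Rightarrow\ \frac{\varphi(0)|m|}{2}\sqrt{\frac{|\zeta_1-\zeta_2|}{V}}.$$

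The limit is almost surely positive when, for example, $C$ is uniform on $[-1,2]$. In this four-parameter logistic regression, an excess OOD error of $\epsilon$ takes order $\epsilon^{-4}$ samples at $\lambda=1$, while order $\epsilon^{-2}$ suffices inside the window.

## 5 Regularizing with One Class Left Out

A first attempt at a repair is to minimize the exact empirical worst-case risk over $\mathcal P$,
$$\hat J_{\rm DRO}(f)=\sum_k\hat p_k\max_z\hat{\mathcal L}_{kz}(f).$$
This class-wise form of GroupDRO has no negative weights. It does allow zero weights, which is enough to lose the guarantee of Theorem 2.

**Proposition 4.** *If $\mathcal F$ is flexible, then $\hat J_{\rm DRO}$ has a near-minimizer $\tilde f$ for which $n^{1/4}\mathrm{Rel}(\tilde f)$ is bounded away from zero in probability.*

A suitably weighted RCSV thus determines the model more tightly than worst-case training does. This is in line with the greater stability that Yi et al. report for their method.

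To avoid tuning, we fix any class $k_0$ and omit it from the penalty:
$$\hat J^\circ_\lambda(f)=\sum_k\hat p_k\langle\hat\pi_k,\hat{\mathcal L}_k(f)\rangle+\lambda\sum_{k\ne k_0}\hat p_k\operatorname{osc}(\hat{\mathcal L}_k(f)).$$
The value $\lambda=\infty$ means a hard constraint. For two classes, this is a loss-based version of equal opportunity (Hardt et al., 2016).

**Theorem 6.** *Let $\lambda\in[1,\infty]$, possibly depending on the data. Every near-minimizer $\hat f^\circ$ of $\hat J^\circ_\lambda$ satisfies*
$$\|\hat f^\circ-f^*\|=O_P(r_n),\qquad\mathrm{CSV}(\hat f^\circ)=O_P(n^{-1/2}).$$

The second bound concerns the full CSV, including the omitted class. That class absorbs the sampling noise, and its invariance follows from that of the others. Both results are proved in Appendix D.

## 6 Thresholds on the Benchmarks

The table applies Proposition 2 to the training group counts in Yi et al. (2023). For Waterbirds, we assign 1057 waterbirds to water and 56 to land, in line with their description of the data.

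| Dataset | $\lambda_1$ | $\lambda_2$ | $1-c$ |
|---|---|---|---|
| CelebA | 0.213 | 0.483 | 0.943 |
| Waterbirds | 0.450 | 0.950 | 0.950 |
| MultiNLI | 0.070 | 0.163 | 0.978 |
| CivilComments | 0.102 | 0.583 | 0.621 |

Each window spans more than a factor of two, but no weight lies in all four. We have not trained models on these datasets, and our assumptions do not describe networks that interpolate their training data.

## 7 Conclusion

We have described how the weight of the CSV regularizer determines what is learned. One threshold marks exact recovery of the invariant model. A second marks the point at which the regularizer starts to fit sampling noise by using the spurious attribute, at the rate $n^{-1/4}$. Leaving one class out of the penalty removes this slow phase. Our results concern near-global minimizers in well-specified classes, with attributes observed during training. We have not determined the rates exactly at the two thresholds.

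## A Preliminary Estimates

Models that agree almost surely are identified, and suprema are assumed measurable. We work freely on events whose probability tends to one, such as the event that all groups are nonempty.

### A.1 Population Expansions

By Assumption 1, under $\mathbb E_z$ the pair $(C,Y)$ has the same law as under $P$, and $Y$ given $X$ has law $\eta$. Hence, for integrable $G$,
$$p_k\,\mathbb E[G(X)\mid Y=k,Z=z]=\mathbb E_z[\eta_kG(X)].$$

With $s=\operatorname{softmax}(v)$, the loss $\ell(v,k)$ has gradient $s-\mathbf e_k$, Hessian $\operatorname{diag}(s)-ss^\top$, and bounded third derivatives. On $\mathbb R_0^{K_y}$, the eigenvalues of the Hessian lie in $[\min_ks_k,1]$. Also $\eta_k(\eta-\mathbf e_k)^\top g=-(\Sigma g)_k$, and these numbers sum to zero over $k$. Taylor's formula therefore gives a constant $\kappa>0$ such that, for $f=f^*+g\in\mathcal F$,
$$p_k\big(\mathcal L_{kz}(f)-\mathcal L_k^*\big)=-\big(\mathbb E_z[\Sigma g]\big)_k+O(\|g\|_z^2),\tag{1}$$
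$$\kappa\|g\|_z^2\le\mathcal E_z(f)\le\|g\|_z^2,\qquad\mathcal E_z(f)=H_z(g)+O(\|g\|_\infty^3).\tag{2}$$
The matrix $\bar\Sigma=\mathbb E[\Sigma]$ is invertible on $\mathbb R_0^{K_y}$, and Assumption 3 gives
$$\mathbb E_z[\Sigma B\psi]=\bar\Sigma b_z.\tag{3}$$

For a model $u(C)$, the excess risk $\mathcal E_z(u)$ does not depend on $z$. The gradient of $v\mapsto\sum_k\eta_k\ell(v,k)$ has norm at most $|v-f^*|$. By Cauchy–Schwarz,
$$|\mathcal E_z(f)-\mathcal E_z(u)|\le\|f-u\|\,(\|f-f^*\|+\|f-u\|).$$
Taking the infimum over $u$ yields
$$\operatorname{osc}(\mathcal E(f))\le4\,\mathrm{Rel}(f)\,\|f-f^*\|.\tag{4}$$

For a flexible class, put $\bar f=\bar\Sigma^{-1}\mathbb E[\Sigma f^*]$ and $h_z=1_{\{Z=z\}}(f^*-\bar f)$. Then $\mathbb E_{z'}[\Sigma h_z]=0$ for all $z'$, so every combination of the $h_z$ is neutral. Moreover,
$$H\Big(\sum_zt_zh_z\Big)=(Vt_z^2)_z,\qquad V=\tfrac12\mathbb E\big[(f^*-\bar f)^\top\Sigma(f^*-\bar f)\big]>0.\tag{5}$$

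### A.2 Sampling Error

Put $\hat R^*=\sum_k\hat p_k\mathcal L_k^*$ and $\zeta_{n,z}=\sqrt n(\hat R_z(f^*)-\hat R^*)$. The central limit theorem for the group means gives $\zeta_n\Rightarrow\zeta$. If a coordinate of $\zeta$ had variance zero, each $\eta_k$ would be constant given $Y=k$. Since $\eta_k$ is bounded below, $\eta$ would then be constant, contrary to Assumption 1.

Define $\omega(\delta)=r_n^{1/2}\max(\delta,r_n)^{3/2}$. We use the following facts repeatedly:

- $\omega(\delta)\ge\max(r_n^2,r_n\delta)$;
- $\delta^2\le O_P(1)\,\omega(\delta)$ implies $\delta=O_P(r_n)$;
- $\delta=O_P(n^{-1/4})$ implies $\omega(\delta)=o_P(n^{-1/2})$.

**Lemma 1.** *There is $W_n=O_P(1)$ such that, for all $f\in\mathcal F$ and all $k,z$, both*
$$|\hat{\mathcal L}_{kz}(f)-\hat{\mathcal L}_{kz}(f^*)-\mathcal L_{kz}(f)+\mathcal L_k^*|\quad\text{and}\quad|\hat R_z(f)-\hat R_z(f^*)-\mathcal E_z(f)|$$
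*are at most $W_n\,\omega(\|f-f^*\|_z)$.*

*Proof.* Split $\mathcal F$ according to the least $j\ge0$ with $\|f-f^*\|_z\le2^jr_n$. Assumption 2 gives
$$\mathbb E\sup_{f}\frac{|(\mathbb P_n-P)m_{f,k,z}|}{\omega(\|f-f^*\|_z)}\le A\sum_{j\ge0}2^j\,2^{-3(j-1)/2}<\infty.$$
The first quantity in the lemma equals $|\mathbb P_nm_{f,k,z}/(\hat p_k\hat\pi_{kz})-Pm_{f,k,z}/(p_k\pi_{kz})|$. The empirical proportions have error $O_P(n^{-1/2})$, and $|Pm_{f,k,z}|=O(\|f-f^*\|_z)$. This proves the first bound. The second follows by averaging over $k$, since replacing $p$ by $\hat p$ costs $O_P(n^{-1/2})\|f-f^*\|_z$. ∎

To verify the examples after Assumption 2, we use Lemma 3.4.2 of van der Vaart and Wellner (1996). For a class of functions bounded by $M$ with $L_2(P)$ norms below $\delta$, it bounds $\mathbb E\sup|\mathbb P_n-P|$ by a constant times
$$\frac{I(\delta)}{\sqrt n}\Big(1+\frac{MI(\delta)}{\delta^2\sqrt n}\Big),\qquad I(\delta)=\int_0^\delta\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon,$$
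where $N_{[\,]}$ is the $L_2(P)$ bracketing number. It thus suffices that $I(\delta)=O(\sqrt n\,r_n\delta)$ for $\delta\ge r_n$. The loss is Lipschitz, so in the three cases the localized class has $I(\delta)$ of order at most $\delta$, $\delta\sqrt{\log n}$ and $\delta+\delta^{1-\alpha}$, respectively. The first case uses equivalence of norms in finite dimensions.

## B Proofs in Section 3

For a table $l$ with rows $l_k\in\mathbb R^{K_z}$, define
$$\Psi_\lambda(l)=\sum_kp_k\big(\langle\pi_k,l_k\rangle+\lambda\operatorname{osc}(l_k)\big),\qquad\sigma_\lambda(v)=\max_{q\in\mathcal Q_\lambda}\langle q,v\rangle.$$
Thus $J_\lambda(f)=\Psi_\lambda(\mathcal L(f))$. With $\mathcal B_k=\{q\in\mathcal A:\frac12\|q-\pi_k\|_1\le\lambda\}$, we have
$$\langle\pi_k,v\rangle+\lambda\operatorname{osc}(v)=\max_{q\in\mathcal B_k}\langle q,v\rangle,\qquad\mathcal Q_\lambda=\bigcap_k\mathcal B_k.\tag{6}$$
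Fix a point $q^0\in\mathcal Q_{\lambda_1}$.

**Lemma 2.** *If $\lambda\ge\lambda_1$, then $\sigma_\lambda(v)=\min\{\Psi_\lambda(l):\sum_kp_kl_k=v\}$. Every minimizer satisfies*
$$(\lambda-\lambda_1)\sum_kp_k\operatorname{osc}(l_k)\le2\lambda\operatorname{osc}(v).$$
*In particular, $J_\lambda(f)\ge\sigma_\lambda(R(f))$. The same statements hold with hats.*

*Proof.* By linear programming duality, the support function of the nonempty intersection of the polytopes $\mathcal B_k$ is
$$\sigma_\lambda(v)=\min_{u_1+\dots+u_{K_y}=v}\ \sum_k\max_{q\in\mathcal B_k}\langle q,u_k\rangle .$$
Setting $u_k=p_kl_k$ and using (6) gives the first claim. For a minimizer $l$,
$$\sigma_\lambda(v)=\Psi_{\lambda_1}(l)+(\lambda-\lambda_1)\sum_kp_k\operatorname{osc}(l_k),\qquad\Psi_{\lambda_1}(l)\ge\langle q^0,v\rangle.$$
Finally, every $q\in\mathcal Q_\lambda$ has $\frac12\|q-q^0\|_1\le2\lambda$, so $\langle q-q^0,v\rangle\le2\lambda\operatorname{osc}(v)$. ∎

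**Proof of Proposition 1.** Consider the event $\sqrt n\max_z\mathcal E_z(\tilde f)\le t$. On it, (2) gives $\|\tilde f-f^*\|\le(t/\kappa)^{1/2}n^{-1/4}$. Since $\operatorname{osc}$ is a seminorm, Lemma 1 gives, on this event,
$$\sqrt n\,\widehat{\mathrm{CSV}}(\tilde f)\ge\sqrt n\operatorname{osc}(\hat R(\tilde f))\ge\operatorname{osc}(\zeta_n)-t-o_P(1).$$
The event therefore forces $\operatorname{osc}(\zeta_n)\le t+o_P(1)$, and the upper limit of its probability is at most $\Pr(\operatorname{osc}(\zeta)\le t)$. The last claim follows from (2) on letting $t\downarrow0$. ∎

**Proof of Proposition 2.** First, $\lambda_2\le D(\mathbf e_1)\le1-c$. Next, let $q$ attain $\lambda_2$, say with $q_1\le0$. Put $\gamma=c/(K_z-1)$. Add $c$ to $q_1$ and subtract $\gamma$ from every other coordinate.

Fix $k$. The distance to $\pi_k$ in the first coordinate falls by $c$. Since $\sum_{z\ne1}(q_z-\pi_{kz})\ge c$, the distance in some other coordinate falls by $\gamma$. Each of the remaining $K_z-2$ distances rises by at most $\gamma$. The $\ell_1$ distance thus falls by at least $2\gamma$, and $\lambda_1\le\lambda_2-\gamma$.

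For $K_z=2$, the formulas follow from $D(q)=\max\{b-q_1,q_1-a\}$. ∎

In particular, all coordinates of $q^0$ are positive.

**Proof of Theorem 1.** If $\lambda\ge\lambda_1$, Lemma 2 gives $J_\lambda(f)\ge R^*+\langle q^0,\mathcal E(f)\rangle$. Since $J_\lambda(f^*)=R^*$, inequality (2) shows that $f^*$ is the unique minimizer.

If $\lambda<\lambda_1$, the polytope $\prod_k\mathcal B_k$ misses the subspace of tables with identical rows. Strict separation gives a table $u$ with
$$\sum_ku_k=0,\qquad\sum_k\max_{q\in\mathcal B_k}\langle q,u_k\rangle<0.$$
Put $d_k=u_k/p_k$, so that $\Psi_\lambda(d)<0$, and put $b_z=-\bar\Sigma^{-1}(u_{kz})_k$. The rows of $\mathcal L(f^*)$ are constant, so (1) and (3) give
$$J_\lambda(f^*+tB\psi)=R^*+t\,\Psi_\lambda(d)+O(t^2)\qquad(t\downarrow0).$$
Hence $\inf_{\mathcal F}J_\lambda=R^*-\Delta$ for some $\Delta>0$.

Lemma 1 implies $\sup_{\mathcal F}|\hat J_\lambda-J_\lambda|=o_P(1)$, so $J_\lambda(\hat f_\lambda)\le R^*-\Delta+o_P(1)$. Because $J_{\lambda_1}\ge R^*$, we conclude that $(\lambda_1-\lambda)\,\mathrm{CSV}(\hat f_\lambda)\ge\Delta-o_P(1)$. ∎

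## C Proofs in Section 4

Fix $\lambda>\lambda_1$, and abbreviate $\hat f=\hat f_\lambda$, $\delta=\|\hat f-f^*\|$ and $\sigma=\sigma_\lambda$. We have $\sup_q|\hat D(q)-D(q)|\le\epsilon_n$ with $\epsilon_n=O_P(n^{-1/2})$. Therefore
$$\mathcal Q_{\lambda-\epsilon_n}\subseteq\hat{\mathcal Q}_\lambda\subseteq\mathcal Q_{\lambda+\epsilon_n}.$$
Since $D$ is convex, shrinking toward $q^0$ shows that both outer sets converge to $\mathcal Q_\lambda$ in Hausdorff distance. Thus $|\hat\sigma(v)-\sigma(v)|\le o_P(1)|v|$ uniformly in $v$. Both support functions are positively homogeneous and commute with adding a constant to all coordinates.

The next lemma says that small shortcuts can redistribute loss among the classes within each attribute value. This makes the lower bound in Lemma 2 nearly attainable.

**Lemma 3.** *Let $f_n$ be random models, and put $\xi_n=n^{-1}+n^{-1/2}\|f_n-f^*\|_\infty$.*

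*(a) Let $d=O_P(n^{-1/2})$ be a random table with $\sum_k\hat p_kd_k=0$, and put $b_z=-\bar\Sigma^{-1}(\hat p_kd_{kz})_k$. Then*
$$\hat{\mathcal L}(f_n+B\psi)=\hat{\mathcal L}(f_n)+d+O_P(\xi_n).$$

*(b) If $\widehat{\mathrm{CSV}}(f_n)=O_P(n^{-1/2})$, there is $B=O_P(n^{-1/2})$ with*
$$\hat J_\lambda(f_n+B\psi)=\hat\sigma(\hat R(f_n))+O_P(\xi_n).$$

*Proof.* (a) Pointwise,
$$\ell(f_n+B\psi,k)-\ell(f_n,k)=(\eta-\mathbf e_k)^\top B\psi+O\big(|B|^2+|B|\,\|f_n-f^*\|_\infty\big).$$
The average of $(\eta-\mathbf e_k)\psi^\top$ over group $(k,z)$ is within $O_P(n^{-1/2})$ of its mean. By (3), that mean contributes
$$-(\bar\Sigma b_z)_k/p_k=\hat p_kd_{kz}/p_k=d_{kz}+O_P(n^{-1}).$$

(b) Put $a=\hat{\mathcal L}(f_n)$ and $v=\hat R(f_n)$, and let $l$ be a minimizer in the empirical version of Lemma 2. The vector $v$ and the rows of $a$ have oscillation $O_P(n^{-1/2})$. By that lemma, so do the rows of $l$.

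Add the constant $a_{k1}-l_{k1}$ to row $k$ of $l$. These constants have $\hat p$-average zero, so $l$ remains a minimizer. Now $d=l-a$ satisfies the conditions of (a). The claim follows because $\hat\Psi_\lambda$ is $(1+2\lambda)$-Lipschitz in the maximum norm. ∎

Let $\hat q$ maximize $\langle q,\hat R(f^*)\rangle$ over $\hat{\mathcal Q}_\lambda$. Apply Lemma 3(b) with $f_n=f^*$. The resulting model lies in $\mathcal F$ by Assumption 3, so
$$\langle\hat q,\hat R(\hat f)\rangle\le\hat J_\lambda(\hat f)\le\langle\hat q,\hat R(f^*)\rangle+O_P(r_n^2).$$
Since $\|\hat q\|_1\le1+2\lambda$, Lemma 1 gives
$$\langle\hat q,\mathcal E(\hat f)\rangle\le O_P(1)\,\omega(\delta).\tag{7}$$

**Proof of Theorem 2.** Fix $\lambda'\in(\lambda,\lambda_2)$. The compact set $\mathcal Q_{\lambda'}$ contains $\hat q$ with probability tending to one. Its points have positive coordinates, all at least some $q_{\min}>0$. By (2) and (7), $\kappa q_{\min}\delta^2\le O_P(1)\,\omega(\delta)$. Hence $\delta=O_P(r_n)$. ∎

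**Proof of Theorem 3.** *Upper bounds.* Fix $\lambda'\in(\lambda_1,\lambda)$. With probability tending to one, $q^0\in\hat{\mathcal Q}_{\lambda'}$. Lemma 2 and comparison with $f^*$ then give
$$\langle q^0,\hat R(\hat f)\rangle+(\lambda-\lambda')\widehat{\mathrm{CSV}}(\hat f)\le\hat J_\lambda(\hat f)\le R^*+O_P(n^{-1/2}).$$
By Lemma 1 and (2),
$$\kappa\big(\min_zq_z^0\big)\delta^2+(\lambda-\lambda')\widehat{\mathrm{CSV}}(\hat f)\le W_n\omega(\delta)+O_P(n^{-1/2}).$$
Thus $\delta=O_P(n^{-1/4})$ and $\widehat{\mathrm{CSV}}(\hat f)=O_P(n^{-1/2})$. Lemma 1 transfers the latter bound to $\mathrm{CSV}(\hat f)$.

Put $x_n=\sqrt n\,\mathcal E(\hat f)$, a nonnegative vector of size $O_P(1)$. Lemmas 1 and 2 give
$$\sqrt n\big(\hat J_\lambda(\hat f)-\hat R^*\big)\ge\sigma(\zeta_n+x_n)-o_P(1).\tag{8}$$

*A competing model.* Let $h$ be neutral, fix $s>0$, and put $f_n=f^*+s^{1/2}n^{-1/4}h$. By (1), (2) and Lemma 1,
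$$\widehat{\mathrm{CSV}}(f_n)=O_P(n^{-1/2}),\qquad\sqrt n\big(\hat R_z(f_n)-\hat R^*\big)=\zeta_{n,z}+sH_z(h)+o_P(1).$$
Lemma 3(b) applies with $\xi_n=O(n^{-3/4})$, and the model it produces lies in $\mathcal F$. Comparing $\hat f$ with that model and using (8), we obtain
$$\sigma(\zeta_n+x_n)\le\sigma(\zeta_n+sH(h))+o_P(1).\tag{9}$$
Every $q\in\mathcal Q_\lambda$ satisfies
$$\langle q,x_n\rangle\ge\langle\pi_1,x_n\rangle-\lambda\operatorname{osc}(x_n)\ge-\lambda\operatorname{osc}(x_n).$$
Hence the left side of (9) is at least $\sigma(\zeta_n)-\lambda\operatorname{osc}(x_n)$.

*Lower bound.* We may assume that there is an unstable vertex. For each such vertex $q$, choose a neutral $h^q$ with $\langle q,H(h^q)\rangle<0$. Define the continuous function
$$G_s(v)=\max_{q}\big[\sigma(v)-\sigma(v+sH(h^q))\big],$$
where the maximum is over the unstable vertices. We have shown that $\lambda\operatorname{osc}(x_n)\ge G_s(\zeta_n)-o_P(1)$. The portmanteau theorem gives
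$$\lim_{\epsilon\downarrow0}\liminf_n\Pr(\operatorname{osc}(x_n)>\epsilon)\ge\Pr(G_s(\zeta)>0).$$

Almost surely, a unique vertex maximizes $\langle q,\zeta\rangle$, and it remains the maximizer under small perturbations of $\zeta$. If it is unstable, then $G_s(\zeta)>0$ for all small $s$. By Fatou's lemma, $\liminf_{s\downarrow0}\Pr(G_s(\zeta)>0)\ge\beta(\lambda)$. Finally, (4) gives
$$\operatorname{osc}(x_n)\le4\,\big(n^{1/4}\mathrm{Rel}(\hat f)\big)\big(n^{1/4}\delta\big),$$
and the last factor is $O_P(1)$. This proves the stated inequality.

*Positivity.* If $\mathcal Q_\lambda$ contains an unstable point, then by linearity it has an unstable vertex. The normal cone of a vertex has nonempty interior, so $\beta(\lambda)>0$. If $\lambda>\lambda_2$, continuity of $D$ gives a point of $\mathcal Q_\lambda$ with a negative coordinate. For a flexible class, that point is unstable by (5). ∎

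**Proof of Theorem 4.** Repeat the derivation of (9) with
$$f_n=f^*+\sum_zt_zh_z,\qquad t_z=n^{-1/4}\sqrt{(\max\zeta_n-\zeta_{n,z})/V}.$$
By (5), the result is $\sigma(\zeta_n+x_n)\le\max\zeta_n+o_P(1)$.

Put $\gamma=\lambda-(1-c)>0$. All the points $\mathbf e_z+\gamma(\mathbf e_z-\mathbf e_{z'})$ belong to $\mathcal Q_\lambda$, so $\sigma(v)\ge\max v+\gamma\operatorname{osc}(v)$. Consequently,
$$\big[\max(\zeta_n+x_n)-\max\zeta_n\big]+\gamma\operatorname{osc}(\zeta_n+x_n)\le o_P(1).$$
Both terms are nonnegative, and therefore
$$x_{n,z}=\max\zeta_n-\zeta_{n,z}+o_P(1).\tag{10}$$
This gives the limit law. The claim on reliance follows from (4) and $\delta=O_P(n^{-1/4})$.

For the last claim, fix $\lambda'\in(1-c,\lambda)$. The competing model shows that $\sqrt n(\hat J_\lambda(\hat f)-\hat R^*)\le\max\zeta_n+o_P(1)$. The argument for (8) shows that $\sqrt n(\hat J_{\lambda'}(\hat f)-\hat R^*)\ge\max\zeta_n-o_P(1)$. Subtracting gives $\widehat{\mathrm{CSV}}(\hat f)=o_P(n^{-1/2})$. ∎

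**Proof of Theorem 5.** For $h\ne0$, the vector $H(h)$ is nonnegative and nonzero. Hence $\lambda_2(\mathcal F)\ge\lambda_2$, and (5) gives equality for flexible classes. The affine function $q\mapsto\langle q,H(h)\rangle$ is positive at $q^0$. It takes a nonpositive value on $\mathcal A$ exactly when $H_z(h)$ depends on $z$. This proves the finiteness criterion.

Suppose $\lambda>\lambda_2(\mathcal F)$. Choose $q$ and a neutral $h\ne0$ with $D(q)<\lambda$ and $\langle q,H(h)\rangle\le0$. For small $\epsilon>0$, the point $q+\epsilon(q-q^0)$ lies in $\mathcal Q_\lambda$ and is unstable. So $\beta(\lambda)>0$.

Now suppose $\lambda_1<\lambda<\lambda'<\lambda_2(\mathcal F)$. In the ambient linear space, the neutral directions form the kernel $T$ of the linear map
$$g\mapsto\big(\mathbb E_z[\Sigma g]-\mathbb E_1[\Sigma g]\big)_z.$$
By (1) and Theorem 3, this map has size $O_P(n^{-1/2})$ at $g=\hat f-f^*$. Hence $g$ is within $O_P(n^{-1/2})$ of $T$.

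By compactness, there is $\kappa'>0$ with $\langle q,H(h)\rangle\ge\kappa'\|h\|^2$ for all $q\in\mathcal Q_{\lambda'}$ and $h\in T$. Using (2) and equivalence of norms,
$$\langle\hat q,\mathcal E(\hat f)\rangle\ge\kappa'\delta^2-O_P(n^{-1/2}\delta+n^{-1})-O(\delta^3).$$
Since $\delta=o_P(1)$, inequality (7) gives $\delta^2\le O_P(1)\,\omega(\delta)$. Thus $\delta=O_P(n^{-1/2})$. ∎

**Proof of Proposition 3.** The class is linear and flexible. Near $f^*$, a model predicts class 1 when $C>\tau_Z$, where $\tau_z=-b_z/a_z$. Hence
$$\mathrm{Err}(f)=\int_{-\infty}^{\max\tau}\eta_1\varphi+\int_{\min\tau}^{\infty}\eta_2\varphi=\mathrm{Err}(f^*)+\frac{\varphi(0)}2|\tau_1-\tau_2|+o(|\tau|).\tag{11}$$
Inside the window, Theorem 2 gives $\tau=O_P(n^{-1/2})$, which proves the first claim.

Let $\lambda>1-c$ and put $t_z=a_z-1$. By Theorem 3, $t$ and $b$ are $O_P(n^{-1/4})$, and $\mathrm{CSV}(\hat f)=O_P(n^{-1/2})$. Expansion (1) therefore gives
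$$mt_1+b_1=mt_2+b_2+O_P(n^{-1/2}).$$
By (2) and (10), both $t_z$ and $b_z$ are $o_P(n^{-1/4})$ for the value $z$ that maximizes $\zeta_{n,z}$. It follows that $b_z=-mt_z+o_P(n^{-1/4})$ for both values of $z$. Hence
$$\tau_z=mt_z+o_P(n^{-1/4}),\qquad\mathcal E_z(\hat f)=Vt_z^2+o_P(n^{-1/2}).$$
By (10), $n^{1/4}|t_1-t_2|=\sqrt{|\zeta_{n,1}-\zeta_{n,2}|/V}+o_P(1)$. Substituting into (11) completes the proof. ∎

## D Proofs in Section 5

**Proof of Proposition 4.** Let $\hat z$ maximize $\zeta_{n,z}$, and put
$$f_n=f^*+\sum_zt_zh_z,\qquad t_z=n^{-1/4}\sqrt{(\zeta_{n,\hat z}-\zeta_{n,z})/(2V)}.$$
Write $a=\hat{\mathcal L}(f_n)$ and $v=\hat R(f_n)$. By (2), (5) and Lemma 1,
$$\sqrt n(v_{\hat z}-v_z)=\tfrac12(\zeta_{n,\hat z}-\zeta_{n,z})+o_P(1).$$
The minimum of these gaps over $z\ne\hat z$ is positive and bounded away from zero in probability.

The table $d_{kz}=a_{k\hat z}-a_{kz}-(v_{\hat z}-v_z)$ has $\sum_k\hat p_kd_k=0$, and it is $O_P(n^{-1/2})$ by (1) and Lemma 1. Apply Lemma 3(a) and let $\tilde f=f_n+B\psi$. Since $t_{\hat z}=0$ and $b_{\hat z}=0$, the model $\tilde f$ equals $f^*$ on $\{Z=\hat z\}$. For $z\ne\hat z$, with probability tending to one,
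$$\hat{\mathcal L}_{kz}(\tilde f)=a_{k\hat z}-(v_{\hat z}-v_z)+o_P(n^{-1/2})<a_{k\hat z}.$$
On this event, $\hat J_{\rm DRO}(\tilde f)=\hat R_{\hat z}(f^*)$.

On the other hand, (2) and Lemma 1 show that every $f\in\mathcal F$ satisfies
$$\hat J_{\rm DRO}(f)\ge\hat R_{\hat z}(f)\ge\hat R_{\hat z}(f^*)+\inf_{s\ge0}\big(\kappa s^2-W_n\omega(s)\big)=\hat R_{\hat z}(f^*)-O_P(r_n^2).$$
Thus $\tilde f$ is a near-minimizer. Finally, $\sqrt n\operatorname{osc}(\mathcal E(\tilde f))\Rightarrow\frac12\operatorname{osc}(\zeta)$ and $\|\tilde f-f^*\|=O_P(n^{-1/4})$, so (4) gives the claim. ∎

**Proof of Theorem 6.** Write $\Pi(f)=\sum_{k\ne k_0}\hat p_k\operatorname{osc}(\hat{\mathcal L}_k(f))$. Since $\frac12\|\hat\pi_k-\hat\pi_{k_0}\|_1\le1-\hat c$ and $\lambda\ge1$,
$$\hat J_\lambda^\circ(f)\ge\langle\hat\pi_{k_0},\hat R(f)\rangle+\hat c\,\Pi(f),\tag{12}$$
with equality when $\Pi(f)=0$.

We construct a model with zero penalty close to $f^*$. Consider the map
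$$\Gamma_n(B)=\big(\hat{\mathcal L}_{kz}(f^*+B\psi)-\mathcal L_k^*\big)_{k\ne k_0,\,z}.$$
It satisfies $\Gamma_n(0)=O_P(n^{-1/2})$, and its second derivatives are bounded by a constant. By (3), its derivative at zero converges in probability to
$$\Lambda:B\mapsto\big(-(\bar\Sigma b_z)_k/p_k\big)_{k\ne k_0,\,z}.$$
The map $\Lambda$ is invertible, because deleting one coordinate is a bijection from $\mathbb R_0^{K_y}$ to $\mathbb R^{K_y-1}$.

With probability tending to one, $B\mapsto B-\Lambda^{-1}\Gamma_n(B)$ is therefore a $\frac12$-contraction of the closed ball of radius $2|\Lambda^{-1}\Gamma_n(0)|$ about zero into itself. Its fixed point $B=O_P(n^{-1/2})$ satisfies $\Gamma_n(B)=0$, so $\Pi(f^*+B\psi)=0$. By (2) and Lemma 1,
$$\hat J_\lambda^\circ(f^*+B\psi)=\langle\hat\pi_{k_0},\hat R(f^*)\rangle+O_P(r_n^2),$$
and this value does not depend on $\lambda$.

Put $\delta=\|\hat f^\circ-f^*\|$. Comparing $\hat f^\circ$ with this model and using (12), (2) and Lemma 1 gives
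$$\hat c\,\kappa\delta^2+\hat c\,\Pi(\hat f^\circ)\le O_P(1)\,\omega(\delta).$$
Hence $\delta=O_P(r_n)$ and $\Pi(\hat f^\circ)=O_P(r_n^2)$. By Lemma 1, $\operatorname{osc}(\mathcal L_k(\hat f^\circ))=O_P(n^{-1/2})$ for $k\ne k_0$.

For the omitted class,
$$p_{k_0}\mathcal L_{k_0}(\hat f^\circ)=R(\hat f^\circ)-\sum_{k\ne k_0}p_k\mathcal L_k(\hat f^\circ),$$
and $\operatorname{osc}(R(\hat f^\circ))\le\delta^2=o_P(n^{-1/2})$ by (2). Therefore $\mathrm{CSV}(\hat f^\circ)=O_P(n^{-1/2})$. ∎
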